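# Linear Convergence of Constrained Anderson Acceleration at Singular Fixed Points of Corank One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toth and Kelley proved that Anderson($m$) with bounded coefficients converges locally r-linearly if the fixed point map is a contraction. We remove the contraction hypothesis for a constrained choice of coefficients from their class. The map is smooth and the norm is arbitrary. The Jacobian has a simple eigenvalue equal to or slightly less than one, and the rest of its spectrum lies in a smaller disc. The fixed point may have any finite multiplicity. Under a sign condition on the slow dynamics, and for suitable depth and constraint parameters, we prove r-linear convergence from a cone of nearby initial iterates. The rate and the size of the cone are uniform as the eigenvalue tends to one. At a double root the proof needs the bound on the coefficients to exceed $1+2/m$, and this threshold is sharp. At a root of multiplicity $p$, no choice of coefficients gives our estimate in general with depth less than $p-1$.

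**Key words.** Anderson acceleration, singular nonlinear equations, local convergence

**AMS subject classification.** 65H10

## 1. Introduction

Anderson acceleration [1] solves $u=G(u)$ by combining stored values of $G$. Let $F(u)=G(u)-u$ and $I_k=\{k-\min(m,k),\dots,k\}$. An iteration of depth $m$ has the form

$$u_{k+1}=\sum_{j\in I_k}\alpha_j^kG(u_j),\qquad \sum_{j\in I_k}\alpha_j^k=1. \tag{1.1}$$

The main theorem of Toth and Kelley [18, Theorem 2.3] covers every such iteration for which

$$\Big\|\sum_{j\in I_k}\alpha_j^kF(u_j)\Big\|\le\|F(u_k)\|,\qquad \sum_{j\in I_k}|\alpha_j^k|\le M_\alpha . \tag{1.2}$$

If $G$ is a Lipschitz continuously differentiable contraction near its fixed point $u^*$, the theorem gives local r-linear convergence with any r-factor above the contraction constant. Both the rate and the radius degenerate as that constant tends to one. The theorem says nothing when $G'(u^*)$ has the eigenvalue one.

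The largest gain reported in [18] occurs in exactly that case. For the singular H-equation, fixed point iteration takes 23970 evaluations of $G$ and Anderson(1) takes 21.

Later work weakened the smoothness hypothesis [5], measured the gain from the optimization step [11], and admitted noncontractive maps under a nondegeneracy condition [16]. Rates below the contraction constant are established in [12, 15], and global convergence for contractions is settled in [17]. The examples in [15, 17] show that the coefficients need some control when $m\ge2$. Safeguarded methods converge for nonexpansive maps [3, 19]. None of these results gives a linear rate at a multiple root, where fixed point iteration is sublinear.

Linear rates at singular roots are known for Newton's method [9], for Broyden's method with a good initial Jacobian [10], and for Anderson acceleration of Newton-type maps [6, 7]. All of these use Jacobian information. For minimization under quartic growth, a nearly linear rate is obtained in [8] from gradients, function values, and the optimal value.

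We prove a linear rate for an iteration that satisfies (1.1) and (1.2) and evaluates $G$ once per step. Its parameters are $m\ge1$, $M_\alpha>1$, $\delta>0$, and an integer $d\ge2$.

**Constrained Anderson($m$).** For $k=0,1,\dots$, stop if $F(u_k)=0$. Otherwise choose a linear functional $\chi_k$ of norm one with $|\chi_k(F(u_k))|=\|F(u_k)\|$, and set $t_j=\chi_k(u_j)$. Let $\alpha^k$ be any minimizer of $\|\sum_{j\in I_k}\alpha_jF(u_j)\|$ subject to

$$\sum_j\alpha_j=1,\qquad \sum_j|\alpha_j|\le M_\alpha, \tag{1.3}$$

$$\sum_j|\alpha_j|\,\|F(u_j)-F(u_k)\|\le\delta\|F(u_k)\|, \tag{1.4}$$

$$\sum_j\alpha_j(t_j-\bar t)^i=0\quad(2\le i\le d-1),\qquad \bar t=\sum_j\alpha_jt_j . \tag{1.5}$$

Then define $u_{k+1}$ by (1.1).

The feasible set is compact and contains the coefficients of the fixed point step. Hence a minimizer exists and (1.2) holds, so [18, Theorem 2.3] applies to this iteration when $G$ is a contraction.

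Imposing the bound in (1.3) was suggested in [18] and studied in [2, 15]. Condition (1.4) is a trust region. Condition (1.5) makes the extrapolation follow the curve along which the iterates approach $u^*$. Extrapolation along a slow manifold is also the idea behind projective integration [13].

For a double root we may take $d=2$. Then (1.5) is void and the problem for the coefficients is convex; in the $\ell^1$ and $\ell^\infty$ norms it is a linear program. For $d\ge3$ it is convex once the scalar $\bar t$ is fixed.

We state the assumptions in section 2.1 and prove convergence in section 2.2. Section 2.3 gives lower bounds on $M_\alpha$ and $m$, and section 3 verifies the assumptions for the H-equation. We make no convergence claim for the unconstrained iteration.

## 2. Convergence

We work in a real Banach space $E$ and write $e=u-u^*$ and $J=G'(u^*)$.

### 2.1. The slow curve

**Assumption 2.1.**

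1. $G(u^*)=u^*$, and $G$ has bounded continuous derivatives through order $2d$ in a ball about $u^*$.
2. There are a unit vector $n$ and a bounded functional $\ell$ with $\ell(n)=1$ such that $Jn=(1-\lambda)n$ and $X=\ker\ell$ is invariant under $J$.
3. $B=J|_X$ satisfies $\|B^k\|\le C_Bc^k$ for all $k\ge0$, where $0<c<1$.
4. $0\le\lambda<1$ and $(1-\lambda)^{2d}\ge(1+c)/2$.

Any $c\in(0,1)$ above the spectral radius of $B$ will do, so $\|J\|$ may be large. The singular case is $\lambda=0$. The next lemma is the usual polynomial approximation of an invariant curve; see [4].

**Lemma 2.1.** *There are unique polynomials*

$$\psi(x)=xn+\sum_{i=2}^{2d-1}\psi_ix^i\quad(\psi_i\in X),\qquad f(x)=\sum_{i=1}^{2d-1}a_ix^i\quad(a_1=\lambda)$$

*such that*

$$G(u^*+\psi(x))=u^*+\psi(x-f(x))+O(x^{2d}). \tag{2.1}$$

*Proof.* The terms of order $i\ge2$ in (2.1) prescribe $a_in+(B-(1-\lambda)^iI)\psi_i$ in terms of lower order coefficients. The operator in parentheses has an inverse on $X$ of norm at most $2C_B/(1-c)$. Hence $a_i$ and $\psi_i$ are determined. □

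**Assumption 2.2.** There is $p$ with $2\le p\le d$ such that $a_1,\dots,a_{p-1}\ge0$ and $a_p>0$.

When $\lambda=0$, the index of the first nonzero $a_i$ is the *multiplicity* of $u^*$. Replacing $(n,\ell)$ by $(-n,-\ell)$ changes $a_i$ to $(-1)^{i-1}a_i$. For even multiplicity, therefore, the sign condition only fixes the orientation of $n$. For odd multiplicity it says that the origin attracts the iteration $x\mapsto x-f(x)$. In particular, since $a_2=-\ell(G''(u^*)(n,n))/2$, the assumption holds with $p=2$ for one orientation whenever $G''(u^*)(n,n)\notin X$.

We also need a perturbed form of a classical property of the Chebyshev points.

**Lemma 2.2.** *Let $d\ge3$, $\kappa>(d-1)^2$, and $\hat y_l=\frac12\big(1-\cos\frac{l\pi}{d-1}\big)$ for $0\le l\le d-1$. There is $\sigma\in(0,1/2]$ with the following property. If $y_0=0$, $|y_l-\hat y_l|\le\sigma$, and $0\le h\le\sigma$, then the $y_l$ are strictly increasing, and their Lagrange weights $w_l$ for evaluation at $-h$ satisfy*

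$$w_0\ge1,\qquad \sum_l|w_l|\le1+2\kappa h .$$

*Proof.* For small $\sigma$ the nodes increase. Then $w_0=\prod_{l\ge1}(1+h/y_l)\ge1$ and $(-1)^lw_l\ge0$. Thus $\sum|w_l|$ is the value at $-h$ of the polynomial that interpolates $(-1)^l$ at $y_l$, and it equals one when $h=0$. For $y=\hat y$ this value is the Chebyshev polynomial of degree $d-1$ evaluated at $1+2h$. Its derivative with respect to $h$ at zero is $2(d-1)^2<2\kappa$. The derivative is continuous in $(y,h)$, which completes the proof. □

For $d=2$ set $\kappa=1$ and $M_0=\infty$. For $d\ge3$ fix any $\kappa>(d-1)^2$ and set $M_0=1+2^{-15}\sigma/\kappa$.

By the *data* we mean $d,p,\kappa,m,M_\alpha,c,C_B$, the radius and derivative bounds in Assumption 2.1, an upper bound for $\|\ell\|$, and a positive lower bound for $a_p$. The number $\lambda$ is not part of the data.

### 2.2. Local r-linear convergence without contractivity

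**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 hold, and let*

$$1+\frac{2\kappa}{m}<M_\alpha<\min\{1/c,\,M_0\}. \tag{2.2}$$

*There is $\delta_0>0$, depending only on the data, with the following property. Let $0<\delta\le\delta_0$ and $\Gamma\ge1$, and put $\hat c=\exp(-\delta/(10\kappa))$. There are $\rho,C>0$, depending only on the data, $\delta$, and $\Gamma$, such that if $\lambda\le\rho$ and*

$$\|e_0\|\le\min\{\rho,\ \Gamma\ell(e_0)\}, \tag{2.3}$$

*then the constrained Anderson($m$) iterates satisfy*

$$\|F(u_k)\|\le C\min\big\{\|F(u_0)\|,\ \hat c^{\,k}\|F(u_0)\|^{1/2}\big\},\qquad \|e_k\|^p\le C\|F(u_k)\|. \tag{2.4}$$

*Moreover, $\|F(u_{k+1})\|\le\hat c\|F(u_k)\|$ for all sufficiently large $k$.*

*If $p$ is odd and $a_1=\dots=a_{p-1}=0$, then (2.4) holds whenever $\|e_0\|\le\rho$.*

For every $c<1$ and every $d$, condition (2.2) can be met by taking $m$ large. For $d=2$ it reads $1+2/m<M_\alpha<1/c$.

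The exponent $1/2$ in (2.4) cannot be replaced by one. For $G(x)=x-x^p$ and bounded coefficients, $x_k/x_0\to1$ as $x_0\to0$ for each fixed $k$.

The proof follows the iteration through three stages. The iterates first approach the curve $\psi$. The steps along the curve then grow geometrically. Finally (1.4) stops the growth, and each step removes a fixed fraction of the residual.

*Notation.* Take $u^*=0$, and put

$$r_k=-F(u_k),\qquad T=(M_\alpha-1)/2,\qquad \beta=cM_\alpha .$$

Then $\beta<1$ and $Tm>\kappa\ge1$. Under (1.3), the negative coefficients have total absolute value at most $T$. Constants in $O(\cdot)$ depend only on the data, and $A\asymp A'$ means $A=O(A')$ and $A'=O(A)$. We use the equivalent norm

$$\|u\|_*=|\ell(u)|+\sup_{k\ge0}c^{-k}\|B^k(u-\ell(u)n)\|,$$

for which

$$\|Ju\|_*\le c\|u\|_*+(1-c)|\ell(u)|. \tag{2.5}$$

Assumption 2.2 implies that, for small $x>0$,

$$f''>0,\qquad x^p=O(f),\qquad f\le xf'=O(f),\qquad xf''=O(f'),\qquad f'=\lambda+O(x). \tag{2.6}$$

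Let $\xi=-\log f(x)$ and $b=f/f'\asymp x$. By (2.6),

$$\frac{dx}{d\xi}=-b,\qquad \frac{d\log x}{d\xi},\ \frac{d\log b}{d\xi},\ \frac{d\log f'}{d\xi}=O(1). \tag{2.7}$$

Write $u=\psi(x)+v$ with $x=\ell(u)$ and $v\in X$. For small $u$ with $x\ge0$, (2.1) and (2.6) give

$$-F(u)=f(x)n+(I-B)v+O\big(\|u\|(f(x)+\|v\|)\big),\qquad \|F(u)\|\asymp f(x)+\|v\|. \tag{2.8}$$

For iterates $u_k=\psi(x_k)+v_k$ with $x_k>0$, define

$$g_k=\xi_k-\xi_{k-1},\qquad L_k=\xi_k-\xi_{k-m},\qquad \nu_k=f'(x_k),$$

$$\omega_k=\|v_k\|_*/f(x_k),\qquad W_k=\max_{j\in I_k}\omega_j .$$

Here $g_k$ measures the progress along the curve, and $\nu_k$ is approximately the progress of a fixed point step.

We will choose small constants in the order $\varepsilon,\eta,\delta_0,\rho$. An index $k\ge m$ is *at level $P$* if $0<x_j\le\eta$ for $j\in I_k$ and

$$-\varepsilon P\le g_j\le P\quad(k-m<j\le k),\qquad W_k\le\varepsilon^2P,\qquad \nu_k\le P/4 .$$

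An index at level $P$ is also at level $2P$.

**Lemma 2.4.** *For every sufficiently small $\varepsilon$ there is $\eta>0$ such that the following holds. If $\lambda\le\eta$, $P\le2\delta\le\eta$, and $k$ is at level $P$, then $x_{k+1}>0$ and*

(a) $\omega_{k+1}\le\beta W_k+(1-\beta)\varepsilon^2P/4$;

(b) $\nu_k-\varepsilon P/2\le g_{k+1}\le\nu_k+\min\{TL_k,\delta\}+P/8$;

(c) $g_{k+1}\ge\kappa^{-1}\min\{TL_k,P/16\}-\varepsilon P$, *provided $d=2$ or $L_k\ge2P/\sigma$;*

(d) $\log(\|r_{k-1}\|/\|r_k\|)\ge g_k-\varepsilon P$.

*Proof.* In this proof $o(\cdot)$ refers to $\eta\to0$ and is uniform for given data. The letter $\mathcal E$ denotes any scalar or vector of size $O(\varepsilon^2P)+o(P)$. Each such quantity has size at most $\varepsilon P/2$ when $\varepsilon$, and then $\eta$, are small.

Write $f_k=f(x_k)$ and $b_k=f_k/\nu_k$. For $j\in I_k$ let $\zeta_j=\xi_j-\xi_k=O(P)$, and let $\Lambda(\alpha)=\sum\alpha_j\zeta_j$. By (2.7),

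$$x_j-x_k=b_k(-\zeta_j+o(P)),\qquad f(x_j)=f_k(1-\zeta_j+o(P)). \tag{2.9}$$

By (2.6), $x_j^{2d}=O(x_kf_k\nu_k)=o(f_kP)$. Since $\|v_j\|=O(\varepsilon^2f_kP)$, (2.1) gives

$$G(u_j)=\psi(x_j-f(x_j))+Bv_j+o(f_kP). \tag{2.10}$$

*The optimization problem.* We have $\psi(x)-\psi(x-f(x))=f(x)\tau(x)$, where $\tau(x)=\int_0^1\psi'(x-sf(x))\,ds$ satisfies $\tau=n+O(x)$ and $\tau'=O(1)$. Therefore

$$r_j=f_k\big[(1-\zeta_j)\tau(x_k)+\mathcal E\big].$$

This proves (d). It also shows, for all $\alpha$ satisfying (1.3), that

$$\Big\|\sum\alpha_jr_j\Big\|=f_k\|\tau(x_k)\|\,(1-\Lambda(\alpha)+\mathcal E),\qquad \frac{\|r_j-r_k\|}{\|r_k\|}=|\zeta_j|+\mathcal E. \tag{2.11}$$

Since $\alpha^k$ is a minimizer,

$$\Lambda(\alpha^k)\ge\Lambda(\alpha)+\mathcal E\quad\text{for every feasible }\alpha. \tag{2.12}$$

The sign of $\chi_k$ does not affect (1.5), so assume $\chi_k(r_k)>0$. Because $r_k=f_k(n+o(1))$, we have $\chi_k(n)=1+o(1)$. The polynomial $\theta=\chi_k\circ\psi$ therefore has derivative $1+o(1)$ for $x=O(\eta)$, and its local inverse has bounded derivatives through order $d$. Since $f_k\le b_kP$,

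$$t_j=\theta(x_j)+O(f_kP),\qquad t_j-t_k=b_k(-\zeta_j+o(P)). \tag{2.13}$$

*The new iterate.* Take $\alpha=\alpha^k$ and $\bar x=\sum\alpha_jx_j$. Put $\psi_\perp(x)=\psi(x)-xn$ and $\Psi(x)=\psi_\perp(x-f(x))$. Both functions have derivative $o(1)$ for $x=O(\eta)$.

Expand $\theta^{-1}$ and $\Psi\circ\theta^{-1}$ about $\bar t$, evaluate at the $t_j$, and sum with weights $\alpha_j$. The terms of orders $1,\dots,d-1$ vanish by (1.5) and the definition of $\bar t$. The remainders are $O(b_k^dP^d)=o(f_kP)$, because $d\ge p\ge2$. With $\hat x_j=\theta^{-1}(t_j)$ we obtain

$$\sum\alpha_j\hat x_j=\theta^{-1}(\bar t)+o(f_kP),\qquad \sum\alpha_j\Psi(\hat x_j)=\Psi(\theta^{-1}(\bar t))+o(f_kP).$$

Now $\hat x_j=x_j+O(f_kP)$ and $\Psi'=o(1)$. Hence

$$\sum\alpha_j\Psi(x_j)=\Psi(\bar x)+o(f_kP). \tag{2.14}$$

Sum (2.10) with weights $\alpha_j$. The component along $n$ gives

$$x_{k+1}=\bar x-f_k+O(f_kP)=\bar x-f(\bar x)+O(f_kP),$$

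so $\psi_\perp(x_{k+1})=\Psi(\bar x)+o(f_kP)$. The component in $X$ and (2.14) then give

$$v_{k+1}=B\sum\alpha_jv_j+o(f_kP).$$

By (2.9), $x_{k+1}-x_k=-b_k(\Lambda(\alpha^k)+\nu_k+o(P))$. Thus $x_{k+1}>0$ and

$$g_{k+1}=\Lambda(\alpha^k)+\nu_k+o(P). \tag{2.15}$$

In particular $f(x_{k+1})=f_k(1+o(1))$. Hence $\omega_{k+1}\le\beta W_k+o(P)$, which proves (a).

*Proof of (b).* The fixed point step is feasible and has $\Lambda=0$, so (2.12) and (2.15) give the lower bound. The definition of level gives $-L_k-m\varepsilon P\le\zeta_j\le m\varepsilon P$. Consequently (1.3) implies $\Lambda(\alpha^k)\le TL_k+M_\alpha m\varepsilon P$. Also, (1.4) and (2.11) imply $\Lambda(\alpha^k)\le\delta+\mathcal E$. The upper bound follows from (2.15).

*Proof of (c).* By (b) we may assume $L_k>0$. Put $h=\kappa^{-1}\min\{T,P/(16L_k)\}$. By (2.12) and (2.15), it suffices to find a feasible $\alpha$ with $\Lambda(\alpha)=hL_k+o(P)$.

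If $d=2$, take $\alpha_k=1+h$ and $\alpha_{k-m}=-h$, with all other coefficients zero. Then (1.3) holds and $\Lambda(\alpha)=hL_k$. The left side of (1.4) is at most $(P/16+\mathcal E)\|r_k\|\le\delta\|r_k\|$.

If $d\ge3$, let $j_l$ be the largest index in $I_k$ with $-\zeta_{j_l}\ge\hat y_lL_k$. Then $j_0=k$. Since no step in the window exceeds $P$, we have $-\zeta_{j_l}\le\hat y_lL_k+P$. By (2.13) and $L_k\ge2P/\sigma$, the nodes

$$y_l=\frac{t_{j_l}-t_k}{b_kL_k}$$

satisfy $|y_l-\hat y_l|\le\sigma$. Also $h\le T\le\sigma$. Take $\alpha_{j_l}=w_l$ from Lemma 2.2, with all other coefficients zero.

The lemma gives (1.3). Exactness for polynomials of degree less than $d$ gives (1.5) and $\sum w_ly_l=-h$, whence $\Lambda(\alpha)=hL_k+o(P)$. Finally, $\sum_{l\ge1}|w_l|\le2\kappa h\le P/(8L_k)$. By (2.11), the left side of (1.4) is at most

$$\frac{P}{8L_k}(L_k+2P)\|r_k\|\le\frac P4\|r_k\|\le\delta\|r_k\|. \qquad □$$

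Call an index $j$ at level $P$ *active* if $TL_j\ge P/32$. The next lemma shows that the steps grow after an active index.

**Lemma 2.5.** *Let $\varepsilon$ be sufficiently small, and let $\lambda,P,\delta,\eta$ be as in Lemma 2.4. There is $N_0$, depending only on the data, with the following property. If $j,\dots,k$ are at level $P$ and $j$ is active, then $g_{k+1}>0$. If also $k\ge j+N_0$, then*

$$TL_k\ge P/16,\qquad g_{k+1}\ge P_1:=\frac{P}{16\kappa}-\varepsilon P .$$

*Proof.* We use induction on $k$. Each lower bound for $L_k$ below is at least $2^{-15}P/(\kappa T)$. For $d\ge3$ this is at least $2P/\sigma$, because $M_\alpha<M_0$. Hence Lemma 2.4(c) applies throughout.

Let $s=\lceil1/(64T)\rceil\le m$. Suppose $j\le k<j+s$. The steps that have entered the window since time $j$ are positive, and those that have left are at most $P$. Therefore

$$L_k\ge L_j-(s-1)P\ge\frac{P}{64T},\qquad g_{k+1}\ge\frac{P}{128\kappa}.$$

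If $j+s\le k<j+m$, these $s$ steps are still in the window. Therefore

$$L_k\ge\frac{sP}{128\kappa}-m\varepsilon P\ge\frac{2^{-14}P}{\kappa T},\qquad g_{k+1}\ge aP,\quad a:=2^{-15}\kappa^{-2}.$$

For $k\ge j+m$, let $\underline g_k$ be the least of $g_{k-m+1},\dots,g_k$. By induction $\underline g_k\ge aP$, and so $L_k\ge m\underline g_k\ge a\kappa P/T$. Put $\gamma=(1+Tm/\kappa)/2>1$. If $\varepsilon\le(\gamma-1)a$ and $P_1\ge aP$, Lemma 2.4(c) gives

$$g_{k+1}\ge\min\{\gamma\underline g_k,P_1\}\ge aP .$$

Thus the lower bound for the steps is multiplied by $\gamma$ every $m$ iterations until it reaches $P_1$. This takes a bounded number of iterations. From then on $TL_k\ge TmP_1\ge P/16$, since $Tm>\kappa$ and $\varepsilon$ is small. □

It remains to reach a level from the initial iterate. Put $c_1=(1+c)/2$.

**Lemma 2.6.** *Fix $\varepsilon$, $\eta$, $\Gamma$, and a sufficiently small $\delta$. If $\rho$ is sufficiently small, $\lambda\le\rho$, and $u_0\ne0$ satisfies (2.3), then there are indices $k_0\le k_1\le k_0+C$ such that*

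(a) *$\|r_k\|\le Cc_1^k\|r_0\|$ for $k\le k_0$, and $\|r_k\|\le C\|r_{k_0}\|$ for $k_0\le k\le k_1$;*

(b) *$x_k>0$ for $k\le k_1$, and $f(x_{k_1})\asymp\|r_{k_0}\|$;*

(c) *$k_1$ is at level $\delta$, $x_{k_1}\le\eta/2$, and $8\nu_{k_1}\le\delta$.*

*Here $C$ depends only on the data, $\varepsilon$, and $\delta$.*

*Proof.* Now $o(\cdot)$ refers to $\rho\to0$. Put $\bar r_k=\sum\alpha_j^kr_j$ and $S_k=\sum|\alpha_j^k|\,\|u_j-u_k\|_*$. By (1.4),

$$\|\bar r_k-r_k\|_*\le\sum|\alpha_j^k|\,\|r_j-r_k\|_*=O(\delta)\|r_k\|_*. \tag{2.16}$$

We have $u_{k+1}=\sum\alpha_j^ku_j-\bar r_k$ and $r_{k+1}=\sum\alpha_j^kG(u_j)-G(u_{k+1})$. While the iterates are $O(\rho)$, we also have $G'=J+O(\rho)$ on their convex hull. Hence, for small $\delta$,

$$\|u_{k+1}-u_k\|_*\le S_k+2\|r_k\|_*,\qquad r_{k+1}=J\bar r_k+O\big(\rho(S_k+\|r_k\|_*)\big). \tag{2.17}$$

Let $k_0\le\infty$ be the first index with $\|r_{k_0+1}\|_*>c_1\|r_{k_0}\|_*$. We claim that $S_k\le\|r_k\|_*$ for $k\le k_0$. If this holds for the indices before $k$, then for $j\le k$,

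$$\|u_j-u_k\|_*\le3\sum_{i=j}^{k-1}\|r_i\|_*\le\frac{3(\|r_j\|_*-\|r_k\|_*)}{1-c_1}\le\frac{3\|r_j-r_k\|_*}{1-c_1}. \tag{2.18}$$

For small $\delta$, (2.16) now gives the claim at $k$. The same induction shows that the iterates through $u_{k_0+1}$ are $O(\|u_0\|)$.

For these iterates $\ell(G(u_j))=x_j+o(\|u_0\|)$. By (1.3), for each fixed $i$ we have $x_k=x_0+o(\|u_0\|)$ when $k\le\min(i,k_0)$. The remaining steps up to $k_0$ have total length $O(c_1^i\|u_0\|)$. Since $\|u_0\|\le\Gamma x_0$, choosing $i$ large and then $\rho$ small gives $x_k\ge x_0/2$ for all $k\le k_0$. By (2.8) these residuals are bounded away from zero, so $k_0$ is finite. This is the only use of the cone condition.

By (2.5), (2.16), and (2.17),

$$c_1\|r_{k_0}\|_*<(c+O(\delta+\rho))\|r_{k_0}\|_*+(1-c)|\ell(r_{k_0})|.$$

Hence $|\ell(r_{k_0})|\ge\|r_{k_0}\|_*/4$. By (2.8), $R:=\|r_{k_0}\|_*\asymp f(x_{k_0})$.

Fix an integer $N_1\ge2m$ and put $k_1=k_0+N_1$. For $k_0\le k\le k_1$, apply (2.18) to the pairs $(j,k_0)$ with $j\le k_0$, and use (2.16). This gives

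$$S_k=O\Big(R+\|r_k\|_*+\max_{k_0\le j\le k}\|u_j-u_{k_0}\|_*\Big).$$

By induction with (2.17), the quantities $S_k$, $\|r_k\|_*$, and $\|u_k-u_{k_0}\|_*$ are at most $C(N_1)R$ in this range. Because $f(x_{k_0})=o(x_{k_0})$, it follows that $x_k>0$ and $\xi_k=\xi_{k_0}+o(1)$. This proves (a) and (b).

In the same range $r_{k+1}=J\bar r_k+o(R)$. Thus $\|r_k\|_*\le3^mR$ for $k_0\le k\le k_0+m$. For $k\ge k_0+m$, the components $z_k=r_k-\ell(r_k)n$ satisfy

$$\|z_{k+1}\|_*\le\beta\max_{j\in I_k}\|z_j\|_*+o(R).$$

With (2.8) this yields $W_{k_1}=O(\beta^{N_1/(m+1)})+o(1)$. The number $\nu_{k_1}$, and the $x_j$ and steps $g_j$ in the window, are $o(1)$. Choosing $N_1$ large and then $\rho$ small proves (c). □

*Proof of Theorem 2.3.* Assume $u_0\ne0$. Take $k_0,k_1$ from Lemma 2.6 and put $\nu=\nu_{k_1}$. We use the levels $2\delta,\delta,\delta/2,\dots$, ending with the one in $[8\nu,16\nu)$. Increase $N_0$, if necessary, so that $N_0\ge m$ and $\beta^{\lfloor N_0/(m+1)\rfloor}\le1/3$.

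*Step 1: an active index is reached.* Start from $k_1$ at level $\delta$. Suppose for the moment that $x_k$, $f(x_k)$, and $\nu_k$ stay within a factor of two of their values at $k_1$. If $k$ is at level $P$ and is not active, Lemma 2.4(b) gives

$$\nu/2-\varepsilon P/2\le g_{k+1}\le2\nu+P/32+P/8 . \tag{2.19}$$

Together with Lemma 2.4(a), this shows that $k+1$ is at level $P$.

If $P\ge16\nu$, the steps in (2.19) lie in $[-\varepsilon P/2,P/2]$. After $N_0$ consecutive inactive indices, Lemma 2.4(a) gives $W_k\le\varepsilon^2P/2$. The iteration is then at level $P/2$.

If $8\nu\le P<16\nu$, then after $m$ inactive indices (2.19) gives

$$TL_k\ge Tm\Big(\frac1{32}-\frac\varepsilon2\Big)P\ge\frac P{32}$$

for small $\varepsilon$. Hence an active index occurs after at most $N_0$ steps at each level.

Up to any point in this process, the total variation of $\xi$ since $k_1$ is at most $2N_0\delta$. For small $\delta_0$, (2.7) therefore justifies the supposition by induction.

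*Step 2: the level rises to $2\delta$.* Let $j$ be active at level $P\le\delta$. By Lemma 2.5, the subsequent steps are positive while the level is maintained, so $x_k$ and $\nu_k$ decrease. As long as $TL_k<P/16$, Lemma 2.4(a) and (b) maintain the level. By Lemma 2.5, within $N_0$ steps we reach an index with $TL_k\ge P/16$. This index is active at level $2P$. Repeating the argument gives an active index at level $2\delta$.

*Step 3: the last level is permanent.* For $P=2\delta$, Lemma 2.4(b) gives $g_{k+1}\le P/4+P/2+P/8<P$. By Lemmas 2.4 and 2.5, every later index is at level $P$. After $N_0+1$ further steps, Lemma 2.5 and Lemma 2.4(d) give

$$\log\frac{\|r_{k-1}\|}{\|r_k\|}\ge\frac{P}{16\kappa}-2\varepsilon P\ge\frac{\delta}{10\kappa}.$$

*Step 4: the estimates.* There are $O(\log(1/\nu))$ levels. Hence $\|r_{k+1}\|\le\hat c\|r_k\|$ for all $k\ge k_2$, where

$$k_2\le k_1+C_1\log(1/\nu)$$

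and $C_1$ depends only on the data. Between $k_1$ and $k_2$ we have $\|r_k\|\asymp f(x_k)\le2f(x_{k_1})$. Therefore

$$\|r_k\|\le C\|r_{k_0}\|\min\{1,\hat c^{\,k-k_2}\}\qquad(k\ge k_0).$$

Lemma 2.6 and (2.6) give both $\|r_{k_0}\|\le Cc_1^{k_0}\|r_0\|$ and $\|r_{k_0}\|=O(\nu)$. Taking the geometric mean,

$$\|r_{k_0}\|\le Cc_1^{k_0/2}\nu^{1/2}\|r_0\|^{1/2}.$$

Reduce $\delta_0$ so that $\hat c\ge c_1^{1/2}$ and $C_1\delta/(10\kappa)\le1/2$. Then $\hat c^{-k_2}\le Cc_1^{-k_0/2}\nu^{-1/2}$. This proves the residual estimate in (2.4) for $k\ge k_0$, and Lemma 2.6(a) covers $k<k_0$. All $x_k$ are positive, so the error estimate follows from (2.6) and (2.8).

Finally, suppose that $p$ is odd and $a_1=\dots=a_{p-1}=0$. Assumption 2.2 then holds for both orientations of $n$, and $\|F(u)\|\asymp|x|^p+\|v\|$ in a full neighborhood of $u^*$. Define $k_0$ as in the proof of Lemma 2.6. If $k_0=\infty$, or the iteration terminates first, the residuals decay with factor $c_1$ in $\|\cdot\|_*$ and (2.4) follows. Otherwise $0<\|r_{k_0}\|\asymp|f(x_{k_0})|$. Orient $n$ so that $x_{k_0}>0$; the rest of the proof is unchanged. □

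### 2.3. Lower bounds for the coefficients and the depth

The first result shows that, for $d=2$, the number $1+2/m$ in (2.2) cannot be reduced by any other choice of coefficients in the class (1.1)–(1.2).

**Theorem 2.7.** *Let $G(x)=x-x^p$ on $\mathbb R$ with $p\ge2$, and let $M_\alpha<1+2/m$. There is $C$ such that, for all sufficiently small $x_0>0$, every iteration satisfying (1.1) and (1.2) obeys*

$$x_k\ge(x_0^{1-p}+Ck)^{-1/(p-1)}.$$

*Proof.* Here $Tm<1$. Put $A=2/(1-Tm)$. We show by induction that $0<x_k-x_{k+1}\le Ax_k^p$. Below, $o(\cdot)$ refers to $x_0\to0$ and is uniform in $k$.

If the claim holds for the earlier steps, then for $j\in I_k$,

$$0\le x_j-x_k\le D:=(1+o(1))mAx_k^p .$$

Let $\bar x=\sum\alpha_j^kx_j$ and $\bar r=\sum\alpha_j^kx_j^p=(1+o(1))x_k^p$. The bound on the coefficients gives $x_k-\bar x\le TD$. Since $\bar r\le x_k^p$ by (1.2), Taylor's theorem gives

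$$px_k^{p-1}(\bar x-x_k)=\bar r-x_k^p+O(x_k^{p-2}D^2)\le O(x_k^{3p-2}),$$

so $\bar x-x_k\le o(x_k^p)$. Because $x_{k+1}=\bar x-\bar r$,

$$(1-o(1))x_k^p\le x_k-x_{k+1}\le(TmA+1+o(1))x_k^p .$$

As $TmA+1=A-1$, the induction is complete. It follows that $x_{k+1}^{1-p}-x_k^{1-p}$ is bounded, which proves the assertion. □

The second result shows that the depth must grow with the multiplicity. In particular, no method of depth one achieves (2.4) at every triple root.

**Theorem 2.8.** *For each $p\ge3$ there is a polynomial map on $\mathbb R^{p-1}$, satisfying Assumptions 2.1 and 2.2 with $\lambda=0$, $B=0$, and multiplicity $p$, that has the following property. If $m\le p-2$, then no iteration of the form (1.1), whatever its coefficients, satisfies (2.4) with fixed $C$ and $\hat c<1$ for all $u_0$ in a set (2.3) with $\Gamma>1$.*

*Proof.* Let $\psi(t)=(t,t^2,\dots,t^{p-1})$ and $G(u)=\psi(x-x^p)$, where $x$ is the first component of $u$. Then $u^*=0$, $B=0$, and $f(x)=x^p$. For small $x_0>0$, the point $u_0=\psi(x_0)$ satisfies (2.3), and $\|F(u_0)\|=O(x_0^p)$.

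Suppose (2.4) holds, and allow the implied constants to depend on $C$. Then $\|F(u_k)\|=O(x_0^p)$ for all $k$. The first component of $F(u_k)$ is $-x_k^p$, so $s_k:=x_k-x_k^p=O(x_0)$.

The polynomial $\pi(t)=\prod_{j\in I_k}(t-s_j)$ has degree at most $p-1$ and bounded coefficients. Hence $\pi=\Phi\circ\psi$ for an affine function $\Phi$ with bounded gradient. By (1.1), $\Phi(u_{k+1})=\sum\alpha_j^k\pi(s_j)=0$. Therefore

$$|\pi(s_{k+1})|=|\Phi(G(u_{k+1}))-\Phi(u_{k+1})|=O(x_0^p).$$

Thus $s_{k+1}$ is within $O(x_0^{p/(m+1)})$ of some earlier $s_j$, and $|s_k-s_0|=O(kx_0^{p/(m+1)})$.

It follows that $x_k\ge x_0/2$, and hence $\|F(u_k)\|\asymp x_0^p$, for all $k$ up to a fixed multiple of $x_0^{1-p/(m+1)}$. This exponent is negative. Letting $x_0\to0$ contradicts the geometric bound in (2.4). □

## 3. The H-equation

We verify the assumptions for the test problem of [18]. With $\mu_i=(i-\frac12)/N$, the midpoint discretization of the Chandrasekhar H-equation is

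$$H_i=G(H)_i=\Big(1-\frac{\omega}{2N}\sum_{j=1}^N\frac{\mu_iH_j}{\mu_i+\mu_j}\Big)^{-1}. \tag{3.1}$$

For $0<\omega\le1$, fixed point iteration from $(1,\dots,1)^T$ increases to the minimal positive solution $H^\omega$; see [14, 18]. According to [18, Table 3], the $\ell^1$, $\ell^2$, and $\ell^\infty$ norms of the Jacobian all exceed one for $\omega=.99$ and $\omega=1$.

**Corollary 3.1.** *Fix $N$, any norm on $\mathbb R^N$, and any $m\ge1$. Let $d=2$, $1+2/m<M_\alpha\le3.1$, and let $\delta$ be sufficiently small. There are $\omega_0<1$ and $\rho,C>0$ such that (2.4) holds, with $p=2$ and $\hat c=e^{-\delta/10}$, for all $\omega\in[\omega_0,1]$ and all $u_0$ with $u_0\le H^\omega$ componentwise and $\|u_0-H^\omega\|\le\rho$.*

*Proof.* First let $\omega=1$ and $H=H^1$, and write $\langle\cdot\rangle$ for the average over the nodes. Clearing the denominator in (3.1), averaging, and symmetrizing gives $\langle H\rangle-\langle H\rangle^2/4=1$. Hence $\langle H\rangle=2$ and

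$$\frac1{H_i}=\frac1{2N}\sum_j\frac{\mu_jH_j}{\mu_i+\mu_j}. \tag{3.2}$$

The Jacobian has entries $J_{ij}=\mu_iH_i^2/(2N(\mu_i+\mu_j))$. It is a positive diagonal matrix times a positive definite Cauchy matrix, so its eigenvalues are positive. By (3.2), the vector with components $\mu_iH_i$ is an eigenvector with eigenvalue one.

Equation (3.2) also shows that $H_i$ increases with $i$. Chebyshev's sum inequality and the concavity of $\mu/(1+\mu)$ give

$$\frac1{H_i}\ge\frac{\langle H\rangle}2\Big\langle\frac{\mu}{1+\mu}\Big\rangle\ge1-\log2 .$$

Thus $1\le H_i\le3.26$. Averaging $(H_i-1)(H_i-3.26)\le0$ gives $\langle H^2\rangle\le5.26$, so

$$\operatorname{tr}J=\langle H^2\rangle/4\le1.315 .$$

The eigenvalue one is therefore simple, and the others are at most $.315$. We take $c=.32$, for which $1/c>3.1$.

Since $J$ has positive entries, $n$ and $\ell$ can both be chosen with negative components. The vector $G''(H)(n,n)$ has components $2n_i^2/H_i>0$, so $a_2>0$. Moreover, there is $\Gamma$ such that $\|e\|\le\Gamma\ell(e)$ for all $e\le0$.

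As $\omega\uparrow1$, the minimal solutions increase to a positive solution bounded by $H^1$, hence to $H^1$. Their Jacobians increase entrywise to $J$, so $\lambda\ge0$ and $\lambda\to0$. By continuity of the eigenvectors and of the resolvent on $|z|=.32$, the same data and the same $\Gamma$ can be used for all $\omega$ near one. Theorem 2.3 completes the proof. □

## 4. Conclusions

Linear convergence of Anderson acceleration with bounded coefficients does not require a contraction. With the constraints (1.3)–(1.5), it holds in any norm on the attracting side of a singular fixed point of finite multiplicity, provided the eigenvalue one is simple and the remaining spectrum lies inside the unit disc. The estimates are uniform for nearby nonsingular problems that satisfy the sign condition. The threshold $1+2/m$ is sharp at double roots, and the depth must increase with the multiplicity.

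The constants have not been optimized. The guaranteed factor is close to one, and for $d\ge3$ the proof requires a very large depth. Null spaces of higher dimension and the unconstrained iteration are not covered.

## References

[1] D. G. Anderson, *Iterative procedures for nonlinear integral equations*, J. Assoc. Comput. Mach., 12 (1965), pp. 547–560.

[2] M. Barré, A. Taylor, and A. d'Aspremont, *Convergence of constrained Anderson acceleration*, arXiv:2010.15482, 2020.

[3] W. Bian and Z. Li, *A nonmonotone globalization framework for Anderson acceleration for contractive and nonexpansive fixed point problems*, arXiv:2609.28950, 2026.

[4] J. Carr, *Applications of Centre Manifold Theory*, Springer, New York, 1981.

[5] X. Chen and C. T. Kelley, *Convergence of the EDIIS algorithm for nonlinear equations*, SIAM J. Sci. Comput., 41 (2019), pp. A365–A379.

[6] M. Dallas, *Anderson acceleration for perturbed Newton methods*, arXiv:2508.12513, 2025.

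[7] M. Dallas and S. Pollock, *Newton-Anderson at singular points*, arXiv:2207.12334, 2022.

[8] D. Davis, D. Drusvyatskiy, and L. Jiang, *Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth*, arXiv:2409.19791, 2024.

[9] D. W. Decker and C. T. Kelley, *Newton's method at singular points. I*, SIAM J. Numer. Anal., 17 (1980), pp. 66–70.

[10] D. W. Decker and C. T. Kelley, *Broyden's method for a class of problems having singular Jacobian at the root*, SIAM J. Numer. Anal., 22 (1985), pp. 566–574.

[11] C. Evans, S. Pollock, L. G. Rebholz, and M. Xiao, *A proof that Anderson acceleration improves the convergence rate in linearly converging fixed-point methods (but not in those converging quadratically)*, SIAM J. Numer. Anal., 58 (2020), pp. 788–810.

[12] C. Garner, G. Lerman, and T. Zhang, *Improved convergence factor of windowed Anderson acceleration for symmetric fixed-point iterations*, arXiv:2311.02490, 2023.

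[13] C. W. Gear and I. G. Kevrekidis, *Projective methods for stiff differential equations: Problems with gaps in their eigenvalue spectrum*, SIAM J. Sci. Comput., 24 (2003), pp. 1091–1106.

[14] C. T. Kelley and T. W. Mullikin, *Solution by iteration of H-equations in multigroup neutron transport*, J. Math. Phys., 19 (1978), pp. 500–501.

[15] G. Lerman and T. Zhang, *When windowed Anderson acceleration converges faster*, arXiv:2610.30073, 2026.

[16] S. Pollock and L. G. Rebholz, *Anderson acceleration for contractive and noncontractive operators*, IMA J. Numer. Anal., 41 (2021), pp. 2841–2872.

[17] T. Quartz, J. Liu, and H. De Sterck, *On the global convergence of Anderson acceleration*, arXiv:2612.02735, 2026.

[18] A. Toth and C. T. Kelley, *Convergence analysis for Anderson acceleration*, SIAM J. Numer. Anal., 53 (2015), pp. 805–819.

[19] J. Zhang, B. O'Donoghue, and S. Boyd, *Globally convergent type-I Anderson acceleration for non-smooth fixed-point iterations*, arXiv:1808.03971, 2018.
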